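# Agnostic Query Learning with Anchored Sweeps: Polynomial Threshold Functions in Fully Polynomial Time under Any Product Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that polynomial threshold functions of degree $k$ in $d$ variables can be learned agnostically with membership queries, to error $\mathrm{opt}+\varepsilon$, in time $(2d/\varepsilon)^{2^{O(k)}}$. For each fixed degree, the running time is polynomial in both $d$ and $1/\varepsilon$. The labels are arbitrary, and the inputs follow any unknown product distribution on $\mathbb R^d$. Our main tool, the *anchored sweep*, is a weak learner for real polynomial phases. It averages out one coordinate at a time and compresses what remains through a matrix regression, which a learner of lower degree can solve. Both the error and the size of the hypothesis accumulate additively over the coordinates. We also obtain polynomial-time learners for intersections and majorities of polynomially many polynomial threshold functions, and for one-hidden-layer networks with polynomial pre-activations.

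## Introduction

A polynomial threshold function (PTF) of degree $k$ is a classifier $x\mapsto\operatorname{sign}p(x)$, where $p$ is a real polynomial of degree at most $k$. An agnostic learner must come within $\varepsilon$ of the error of the best such classifier, whatever the labels are. Under the Gaussian distribution and on the uniform cube, polynomial regression does this in time $d^{\mathrm{poly}(1/\varepsilon)}$ for fixed $k$ (Kalai et al., 2008; Diakonikolas et al., 2010; Kane, 2011). With random examples alone, statistical query and cryptographic lower bounds indicate that the exponent must grow with $1/\varepsilon$ (Diakonikolas et al., 2021; 2023).

Whether membership queries help was asked for halfspaces by Feldman (2008). Diakonikolas et al. (2024) obtained time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\varepsilon)}$ for Gaussian halfspaces. They gave evidence that a proper learner cannot run in time $\mathrm{poly}(d/\varepsilon)$, and left open whether improper learners face a lower bound too. Their method is a dimension reduction, so in higher degree it applies to polynomials that depend on few directions. A general quadratic form depends on all of them. To our knowledge, no fully polynomial agnostic learner was known for PTFs of any degree $k\ge2$, under either distribution.

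**Contributions.** We give such a learner for every fixed degree.

- **Anchored sweep.** We reduce weak learning of polynomial phases of degree $k$ to the same problem in degree $k-1$, with polynomial overhead (Theorem 2.1).
- **Fully polynomial agnostic learning.** PTFs of fixed degree, and Boolean combinations of a fixed number of them, are learnable to error $\mathrm{opt}+\varepsilon$ in time $\mathrm{poly}(d/\varepsilon)$ (Corollary 2.6).
- **Weak assumptions.** The coordinates must be independent. Their laws are unknown and may have atoms or heavy tails. We assume nothing about the margin, rank or coefficients of the polynomial.
- **Circuits and networks.** The same algorithm learns majorities of polynomially many PTFs, and competes agnostically with networks whose units are monotone functions of polynomials (Corollaries 2.7 and 2.8).

**Notation.** We write $[b]=\{1,\dots,b\}$ and set $\operatorname{sign}(0)=1$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_{\mathrm F}$, the conjugate transpose is $*$, and $e_\ell$ is a standard basis vector. Expectations over finite sets are uniform. A *circuit* is a straight-line program that makes no queries. Arithmetic operations, square roots, comparisons, random draws and oracle calls have unit cost. Constants hidden in $O(\cdot)$ are absolute.

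## 1. Construction of the anchored sweep

In this section the domain is $\mathsf X=[b]^d$ with the uniform distribution, where $b\ge2$. Other product distributions are treated in Section 2.

### 1.1 Polynomial phases on product spaces

A function $q:\mathsf X\to\mathbb R$ has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ coordinates. Define

$$
\mathcal P_k=\{\mathrm e^{\mathrm iq}:\deg q\le k\},\qquad \|f\|_{(k)}=\sup_{\varphi\in\mathcal P_k}\big|\mathbb E[f\bar\varphi]\big| .
$$

The sweep uses one property of these phases. For $k\ge1$, $\varphi\in\mathcal P_k$ and any two prefixes $w,w'\in[b]^j$,

$$
z\mapsto\varphi(w,z)\,\overline{\varphi(w',z)}\quad\text{belongs to }\mathcal P_{k-1}\text{ on }[b]^{d-j}. \tag{1}
$$

Indeed, the terms of $q$ that involve no prefix coordinate cancel. Every other term involves at most $k-1$ coordinates of $z$.

**Oracles.** An *oracle for* $f:\mathsf X\to\mathbb C$ answers a query $x$ with a fresh independent random variable $Y$, whose law depends only on $x$, such that $\mathbb EY=f(x)$ and $\mathbb E|Y|^2\le1$. In particular, $|f|\le1$.

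**Weak learning.** We construct a procedure $\mathrm{Sweep}_k(L,\delta)$ by induction on $k$. Its specification is the following.

> $(\mathrm W_k)$ Given an integer $L\ge\max\{24,d,b\}$ and an oracle for $f$, the procedure returns a circuit $h:\mathsf X\to\mathbb C$ with $|h|\le1$. If $\|f\|_{(k)}\ge1/L$, then $\operatorname{Re}\mathbb E[f\bar h]\ge L^{-52}$ with probability at least $1-\delta$.

We describe a single *run*. The procedure repeats independent runs and returns the output with the largest estimated correlation (Lemma A.1).

### 1.2 Simple cases $k=0$ and $k=1$

If $k=0$ or $d=0$, then $\|f\|_{(k)}=|\mathbb Ef|$. A run outputs a uniformly random constant in $\{\pm1,\pm\mathrm i\}$. This is the base of the induction. The rest of this subsection is motivation and is not used in the proofs.

For $k=1$, view $f$ as a matrix whose rows are prefixes and whose columns are suffixes. After normalization its Frobenius norm is at most one, so at most $1/\tau$ singular values exceed $\sqrt\tau$. A phase of degree one is a matrix of rank one. Deleting the small singular values therefore changes its correlation with $f$ by at most $\sqrt\tau$. Repeating this at each coordinate is the tensor-train construction of Oseledets (2011).

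For $k\ge2$, a phase can have exponentially large rank, so the retained space of prefix functions must depend on the suffix. Property (1) suggests learning this dependence with a learner of lower degree. The difficulty is the size of the result. In an arbitrary basis of the retained space, the coordinates of the target are averages that involve the circuit built so far. Fitting them would call that circuit at many points, and multiply its size at each of the $d$ steps.

We avoid this by indexing the coordinates with random prefixes, called *anchors*. The coordinates of the target are then its values at the anchors, and (1) applies to them directly at every step.

### 1.3 General degree

Let $k,d\ge1$, and set

$$
\tau=L^{-6},\qquad N=\tau^{-8}=L^{48},\qquad n=Nb\le L^{49}. \tag{2}
$$

**Frames and anchors.** After step $j$, write a point as $(x,z)\in[b]^j\times[b]^{d-j}$. The algorithm holds anchors $A^1,\dots,A^N\in[b]^j$ and a circuit $u_j:\mathsf X\to\mathbb C^N$, called the *frame*, such that

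$$
\mathbb E_x\big[u_j(x,z)\,u_j(x,z)^*\big]\preceq I\qquad\text{for every }z. \tag{3}
$$

For the analysis, fix $\varphi\in\mathcal P_k$ and define

$$
G_j(z)=\mathbb E_x\big[f(x,z)\,u_j(x,z)\big],\qquad
\gamma_j(z)=\frac{1}{\sqrt N}\big(\varphi(A^a,z)\big)_{a\in[N]},\qquad
\kappa_j=\mathbb E_z\big[\gamma_j(z)^*G_j(z)\big].
$$

Initially all anchors are empty and $u_0=N^{-1/2}(1,\dots,1)$. Then (3) holds and $\kappa_0=\mathbb E[f\bar\varphi]$. Our aim is to keep $\kappa_j$ close to $\kappa_0$.

**Extension.** Step $j$ begins by moving coordinate $j$ into the prefix. For $x\in[b]^j$ and $z\in[b]^{d-j}$, define three vectors in $\mathbb C^n$, indexed by $(a,c)\in[N]\times[b]$:

$$
v(x,z)=\sqrt b\;u_{j-1}(x,z)\otimes e_{x_j},\qquad
G(z)=\mathbb E_x\big[f(x,z)\,v(x,z)\big],\qquad
\gamma(z)=\frac1{\sqrt n}\big(\varphi(A^a,c,z)\big)_{a,c}. \tag{4}
$$

Here the anchors still have length $j-1$.

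**Proposition 1.1.** *Suppose $u_{j-1}$ satisfies (3). Then $\mathbb E_x[vv^*]\preceq I$ and $\|G(z)\|\le1$ for every $z$. Moreover, $\mathbb E_z[\gamma^*G]=\kappa_{j-1}$.*

The proof is in Appendix A.2. Extension loses no correlation, but it multiplies the dimension by $b$. The next two operations bring the dimension back to $N$.

### 1.4 Approximating the second moment

We fit a circuit $z\mapsto R(z)$ to the matrix $G(z)G(z)^*$. Its values are Hermitian matrices with $\|R(z)\|_{\mathrm F}\le1$. Given $R$, define pointwise in $z$

$$
Q=\tau^2(\tau^2I+R^2)^{-1},\qquad P=I-Q,\qquad F=Q\,(GG^*-R)\,Q. \tag{5}
$$

The matrix $P$ is a soft projection onto the large eigenvalues of $R$. Applying $\tau^2+t^2\ge2\tau|t|$ to each eigenvalue $t$ gives

$$
0\preceq P,Q\preceq I,\qquad\|P\|_{\mathrm F}\le1/\tau,\qquad\|QRQ\|\le\tau. \tag{6}
$$

**An oracle for the residual.** Fix $\ell,\ell'\in[n]$. Given $z$, draw independent uniform prefixes $x,x'$. Query $f$ at $(x,z)$ and $(x',z)$ to obtain $Y,Y'$, and return

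$$
\tfrac12\Big(Y\,\big(Qv(x,z)\big)_\ell\;\overline{Y'\,\big(Qv(x',z)\big)_{\ell'}}-(QRQ)_{\ell\ell'}\Big). \tag{7}
$$

We check in Appendix A.3 that this is an oracle for $F_{\ell\ell'}/2$.

**Regression.** Set

$$
L'=L^{56},\qquad\nu=(L')^{-52},\qquad K=\nu^{-2}+1,\qquad\delta'=1/(8dKn^2).
$$

Start from $R=0$ and perform at most $K$ rounds of the following.

1. For each pair $(\ell,\ell')$, call $\mathrm{Sweep}_{k-1}(L',\delta')$ on the oracle (7), obtaining a circuit $h$. Estimate $\operatorname{Re}\mathbb E_z[F_{\ell\ell'}\bar h]/2$ to within $\nu/4$, with failure probability $\delta'$.
2. If all estimates are below $3\nu/4$, stop.
3. Otherwise take a pair whose estimate is at least $3\nu/4$, with its circuit $h$, and update

$$
R\leftarrow\Pi(R+\nu Z),\qquad Z=\tfrac12\,Q\big(h\,e_\ell e_{\ell'}^*+\bar h\,e_{\ell'}e_\ell^*\big)Q, \tag{8}
$$

where $\Pi(V)=V/\max\{1,\|V\|_{\mathrm F}\}$. The matrices in (5) always refer to the current $R$.

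**Proposition 1.2.** *Suppose $(\mathrm W_{k-1})$ holds. Conditionally on the earlier steps, with probability at least $1-1/(4d)$, the final $R$ satisfies*

$$
\mathbb E_z\big|\gamma^*G-\gamma^*PG\big|^2\le2\tau .
$$

The proof is in Appendix A.3. The frame $u_{j-1}$ is used to simulate the oracle (7), but it does not occur in the circuit for $R$.

### 1.5 Subsampling and output

**New anchors.** Once the regression has ended, draw $c_1,\dots,c_N\in[b]$ independently and uniformly, and append $c_a$ to the anchor $A^a$. Define $S:\mathbb C^n\to\mathbb C^N$ by $(Sw)_a=\sqrt b\,w_{(a,c_a)}$. Then

$$
S\gamma(z)=\gamma_j(z)\qquad\text{for every }z.
$$

**New frame.** Let $\lambda=\tau^2/\sqrt b$. Obtain $\tilde P(z)$ from $P(z)$ by rescaling to norm $\lambda$ every row whose norm exceeds $\lambda$. Set

$$
\Delta=\big\|\tilde P^*S^*S\tilde P-\tilde P^*\tilde P\big\|_{\mathrm F},\qquad
M_j=\frac{S\tilde P}{1+\Delta},\qquad
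u_j(x,z)=M_j(z)\,v(x,z). \tag{9}
$$

**Proposition 1.3.** *We always have $\|M_j(z)\|\le1$, so $u_j$ satisfies (3). For every outcome of the regression and every $z$,*

$$
\mathbb E_{c_1,\dots,c_N}\big|\gamma_j^*G_j-\gamma^*PG\big|\le3\tau .
$$

The proof is in Appendix A.4.

**Output.** A run performs extension, regression and subsampling for $j=1,\dots,d$. It then picks a coordinate $u$ of $u_d$ and a constant $\zeta\in\{\pm1,\pm\mathrm i\}$, both uniformly at random, and outputs

$$
h=\frac{\zeta\,\bar u}{\max\{4L^{25},|u|\}}. \tag{10}
$$

## 2. Guarantees for the anchored sweep

Propositions 1.1–1.3 control the change of $\kappa_j$ in one step. Summing over the steps gives our central result.

**Theorem 2.1.** *For every $k\ge0$, the procedure $\mathrm{Sweep}_k(L,\delta)$ satisfies $(\mathrm W_k)$. It runs in time $L^{O(112^k)}\log^2(2/\delta)$ and returns a circuit of size $L^{O(112^k)}$.*

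The degree affects the running time and the circuit size, but not the correlation $L^{-52}$ of the output. The proof is in Appendix A.5.

We now pass to threshold functions on $\mathbb R^d$, under the following assumptions.

**Assumption 2.2.** The input $X$ has law $\mu=\mu_1\otimes\dots\otimes\mu_d$ on $\mathbb R^d$. The learner can draw independent samples from $\mu$.

**Assumption 2.3.** A query at $x$ returns a fresh independent draw from $\mathsf K(x,\cdot)$, where $\mathsf K$ is an arbitrary Markov kernel from $\mathbb R^d$ to $[-1,1]$. We write $Y$ for the label of $X$.

Assumption 2.3 includes the usual agnostic query model, in which an adversary fixes one label at each point.

For $k,s\ge1$, let $\mathcal S_{k,s}$ be the class of functions

$$
\Phi(\operatorname{sign}p_1,\dots,\operatorname{sign}p_s),
$$

where $\Phi:\{\pm1\}^s\to\{\pm1\}$ is arbitrary and the $p_i$ are real polynomials of degree at most $k$. Let $\mathcal N_{k,s}(B)$ be the set of finite sums $\sum_ia_ig_i$ with $g_i\in\mathcal S_{k,s}$, $a_i\in\mathbb R$ and $\sum_i|a_i|\le B$.

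**Proposition 2.4.** *Let Assumptions 2.2 and 2.3 hold, and let $\theta,\delta\in(0,1)$. There are a known number $\alpha$ with $(\theta/(2ds))^{s2^{O(k)}}\le\alpha\le\theta$ and an algorithm running in time $(2ds/\theta)^{s2^{O(k)}}\log^2(2/\delta)$ that returns a circuit $h:\mathbb R^d\to[-1,1]$. If $|\mathbb E[Yg(X)]|\ge\theta$ for some $g\in\mathcal S_{k,s}$, then $\mathbb E[Yh(X)]\ge\alpha$ with probability at least $1-\delta$.*

The proof, in Appendix B.2, discretizes each coordinate and expands $g$ in phases. Boosting then gives the following.

**Theorem 2.5.** *Let Assumptions 2.2 and 2.3 hold, and let $B\ge1$, $\varepsilon,\delta\in(0,1)$ and $r\in\{1,2\}$. In time*

$$
(2dsB/\varepsilon)^{s2^{O(k)}}\log^2(2/\delta),
$$

*one can compute a circuit $H:\mathbb R^d\to[-1,1]$ such that, with probability at least $1-\delta$,*

$$
\mathbb E|Y-H(X)|^r\le\inf_{g\in\mathcal N_{k,s}(B)}\mathbb E|Y-g(X)|^r+\varepsilon. \tag{11}
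$$

*For $r=2$, on the same event,*

$$
\sup_{g\in\mathcal N_{k,s}(B)}\big|\mathbb E[(Y-H(X))\,g(X)]\big|\le\varepsilon. \tag{12}
$$

The proof is in Appendix B.3. The three corollaries below hold under the same assumptions and with probability at least $1-\delta$. We omit the factor $\log^2(2/\delta)$ from their running times. They are proved in Appendix B.4.

**Corollary 2.6.** *If $Y\in\{\pm1\}$, then in time $(2ds/\varepsilon)^{s2^{O(k)}}$ one can compute a classifier $\hat g$ with*

$$
\mathbb P(\hat g(X)\ne Y)\le\inf_{g\in\mathcal S_{k,s}}\mathbb P(g(X)\ne Y)+\varepsilon .
$$

*In particular, PTFs of degree $k$ are agnostically learnable in time $(2d/\varepsilon)^{2^{O(k)}}$.*

The bound remains informative when the degree grows. For $\varepsilon=1/\mathrm{poly}(d)$, it is quasi-polynomial when $k=O(\log\log d)$, and it is $2^{d^{o(1)}}$ when $k=o(\log d)$.

**Corollary 2.7.** *Suppose that $Y=\operatorname{sign}g(X)$ for some $g\in\mathcal N_{k,1}(B)$ with $|g|\ge1$ everywhere. Then a classifier with error at most $\varepsilon$ can be computed in time $(2dB/\varepsilon)^{2^{O(k)}}$. This applies to the majority, intersection or union of $t$ PTFs of degree $k$, with $B=2t+1$.*

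For example, unions of polynomially many ellipsoids are learnable in polynomial time.

**Corollary 2.8.** *With $s=1$, the guarantee (11) also holds against every network $\sum_ia_i\sigma_i(p_i(x))$ with $\sum_i|a_i|\le B$, $\deg p_i\le k$ and monotone activations $\sigma_i:\mathbb R\to[-1,1]$.*

The width is unrestricted and the activations are unknown. Taking $k=2$ covers Gaussian radial basis networks with a different covariance matrix in each unit.

## 3. Existing works on agnostic learning with queries

**Random examples.** Under the Gaussian distribution, polynomial regression learns PTFs in time $d^{O(k^2/\varepsilon^4)}$ (Kane, 2011), and statistical query algorithms need $d^{\Omega(k^2/\varepsilon^2)}$ (Diakonikolas et al., 2021). Polynomial time is possible for fixed $k$ if one accepts an error that is a small power of $\mathrm{opt}$ (Diakonikolas et al., 2018). Corollary 2.6 reaches $\mathrm{opt}+\varepsilon$ by using queries.

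**Queries.** Gopalan et al. (2008) learn decision trees agnostically with the algorithm of Goldreich and Levin (1989). Gopalan et al. (2012) learn functions of halfspaces from noiseless queries by covering their prefixes. The closest result to ours is that of Diakonikolas et al. (2024). It assumes Gaussian inputs and a target that depends on a low-dimensional subspace, and its running time is exponential in $\mathrm{poly}(1/\varepsilon)$. For PTFs of fixed degree we remove all three restrictions. Karchmer (2023) learns a larger class, circuits with up to $d^{0.99}$ PTF gates, in time about $2^{d-d/(k+1)}$.

**Higher-order Goldreich–Levin algorithms.** Tulsiani and Wolf (2011) find a quadratic polynomial over $\mathbb F_2$ that correlates with a given function. Arunachalam et al. (2026) do so in fully polynomial time. These algorithms rest on additive combinatorics and return a polynomial. Theorem 2.1 returns only a circuit, but it handles every degree and arbitrary real coefficients.

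**Techniques.** Several of our ingredients are known.

- The sweep in degree one follows the tensor-train decomposition (Oseledets, 2011). Bakshi et al. (2025) use a related sweep for agnostic tomography of matrix product states.
- Squaring a correlation to lower the degree is the device behind the multiparty lower bounds of Babai et al. (1992).
- The regression is a matrix form of the regularity argument of Trevisan et al. (2009). Its tests depend on the current predictor, as in multicalibration (Hébert-Johnson et al., 2018).
- The variance bound for row sampling is as in Drineas et al. (2006).
- The discretization follows Harms and Yoshida (2022), and the boosting follows Kalai and Kanade (2009) and Feldman (2010).
- Corollary 2.7 uses the discriminator argument of Hajnal et al. (1993).

The new step is to combine a compression that depends on the suffix with resampled anchors. This keeps the circuit of polynomial size when $k\ge2$.

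## 4. Conclusions

With queries, PTFs of any fixed degree are agnostically learnable in fully polynomial time under every product distribution. The learner is improper. By Diakonikolas et al. (2024), a proper learner this fast would refute the small-set expansion hypothesis, already for halfspaces. Our exponents are very large and we have not optimized them, so the result is not a practical algorithm. We do not know whether the factor $2^{O(k)}$ in the exponent can be reduced to $\mathrm{poly}(k)$.

## Appendix A. Analysis of the anchored sweep

### A.1 Estimation and amplification

Suppose we can sample pairs $(X,Y)$ with $\mathbb E|Y|^2\le1$. For $|h|\le1$, call $\operatorname{Re}\mathbb E[Y\overline{h(X)}]$ the *advantage* of $h$. The median-of-means estimator finds it to within $\beta$, with failure probability $\delta$, from $O(\beta^{-2}\log(2/\delta))$ samples. All advantages in this paper are estimated in this way, from fresh samples.

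**Lemma A.1.** *Suppose a run outputs $h$ with $|h|\le1$, whose advantage is at least $\beta$ with probability at least $\pi_0$. Then $m=\lceil\pi_0^{-1}\log(2/\delta)\rceil$ runs and $O(m\beta^{-2}\log(4m/\delta))$ further samples give an output of advantage at least $\beta/2$, with probability at least $1-\delta$.*

**Proof.** Some run has advantage at least $\beta$, except with probability $(1-\pi_0)^m\le\delta/2$. Estimate each advantage to within $\beta/4$ with failure probability $\delta/(2m)$, and select the largest estimate. ∎

### A.2 Proof of Proposition 1.1

Write $x=(w,c)$ with $w\in[b]^{j-1}$ and $c\in[b]$. By (3) and (4),

$$
\mathbb E_x[vv^*]=\sum_{c\in[b]}\mathbb E_w\big[u_{j-1}(w,c,z)\,u_{j-1}(w,c,z)^*\big]\otimes e_ce_c^*\preceq I .
$$

For any unit vector $y$, the Cauchy–Schwarz inequality and $|f|\le1$ give $|y^*G|^2\le\mathbb E_x|y^*v|^2\le1$. Hence $\|G(z)\|\le1$.

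Finally, $G(z)_{(a,c)}=G_{j-1}(c,z)_a/\sqrt b$ and $\gamma(z)_{(a,c)}=\gamma_{j-1}(c,z)_a/\sqrt b$. Therefore

$$
\gamma(z)^*G(z)=\frac1b\sum_{c\in[b]}\gamma_{j-1}(c,z)^*G_{j-1}(c,z),
$$

and averaging over $z$ gives $\kappa_{j-1}$. ∎

### A.3 Proof of Proposition 1.2

**Validity of the oracle.** Fix $z$ and the current $R$. The variable $Y(Qv(x,z))_\ell$ has mean $(QG)_\ell$. By Proposition 1.1, its second moment is at most

$$
\mathbb E_x|(Qv)_\ell|^2=\big(Q\,\mathbb E_x[vv^*]\,Q\big)_{\ell\ell}\le1 .
$$

The two factors in (7) are independent. Their product has mean $(QGG^*Q)_{\ell\ell'}$ and second moment at most one. Since $|(QRQ)_{\ell\ell'}|\le1$, the variable (7) has mean $F_{\ell\ell'}/2$ and second moment at most one.

**The good event.** The regression makes at most $Kn^2$ recursive calls and at most $Kn^2$ estimates. Conditionally on the past, each fails with probability at most $\delta'$. With probability at least $1-2Kn^2\delta'=1-1/(4d)$, every estimate is accurate, and every call with $\|F_{\ell\ell'}/2\|_{(k-1)}\ge1/L'$ returns a circuit of advantage at least $\nu$. We work on this event.

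**Termination.** Consider the potential $\Psi(R)=\mathbb E_z\|GG^*-R\|_{\mathrm F}^2$. Initially $\Psi\le1$. At an update we have $\|Z(z)\|_{\mathrm F}\le1$. As $F$ is Hermitian,

$$
\mathbb E_z\operatorname{tr}\big((GG^*-R)Z\big)=\operatorname{Re}\mathbb E_z[F_{\ell\ell'}\bar h]\ge2\Big(\frac{3\nu}4-\frac\nu4\Big)=\nu .
$$

The map $\Pi$ is the projection onto the Frobenius unit ball, which contains $GG^*$. It cannot increase the distance to $GG^*$, so

$$
\Psi\big(\Pi(R+\nu Z)\big)\le\Psi(R)-2\nu^2+\nu^2=\Psi(R)-\nu^2 .
$$

There are at most $\nu^{-2}=K-1$ updates. The regression therefore ends through its stopping rule.

**The final residual.** In the last round every returned circuit has advantage below $\nu$. Hence $\|F_{\ell\ell'}\|_{(k-1)}<2/L'$ for all pairs. By (1), the function $n\gamma_\ell\bar\gamma_{\ell'}$ belongs to $\mathcal P_{k-1}$. It follows that

$$
\big|\mathbb E_z[\gamma^*F\gamma]\big|\le\frac1n\sum_{\ell,\ell'}\|F_{\ell\ell'}\|_{(k-1)}\le\frac{2n}{L'}\le2L^{-7}\le\tau .
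$$

Using (6) and $\|\gamma\|=1$, we conclude that

$$
\mathbb E_z|\gamma^*QG|^2=\mathbb E_z[\gamma^*F\gamma]+\mathbb E_z[\gamma^*QRQ\gamma]\le2\tau .
$$

This is the claim, because $Q=I-P$. ∎

### A.4 Proof of Proposition 1.3

Fix $z$ and the outcome of the regression. All expectations in this proof are over $c_1,\dots,c_N$. The objects $P$, $\tilde P$, $G$ and $\gamma$ do not depend on these variables.

**Rescaling the rows.** Write $\tilde P=DP$, where $D$ is diagonal with entries in $(0,1]$. Then $\|\tilde P\|\le1$ and $\|\tilde P\|_{\mathrm F}\le1/\tau$. By (6), at most $\tau^{-2}\lambda^{-2}=b\tau^{-6}$ rows are rescaled. Every entry of $\gamma$ has modulus $n^{-1/2}$, so

$$
\|(I-D)\gamma\|^2\le\frac{b\tau^{-6}}{Nb}=\tau^2 .
$$

Since $\|PG\|\le1$, we obtain

$$
|\gamma^*\tilde PG-\gamma^*PG|\le\tau. \tag{13}
$$

**Sampling the inner product.** We have

$$
(S\gamma)^*S\tilde PG=\sum_{a\in[N]}b\,\bar\gamma_{(a,c_a)}(\tilde PG)_{(a,c_a)} .
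$$

This is a sum of independent terms, and its mean is $\gamma^*\tilde PG$. Its variance is at most $b\sum_\ell|\gamma_\ell|^2|(\tilde PG)_\ell|^2\le1/N\le\tau^2$. Thus

$$
\mathbb E\big|(S\gamma)^*S\tilde PG-\gamma^*\tilde PG\big|\le\tau. \tag{14}
$$

**Normalization.** Let $\tilde P_\ell$ denote row $\ell$ of $\tilde P$. The matrix

$$
\tilde P^*S^*S\tilde P=\sum_{a\in[N]}b\,\tilde P_{(a,c_a)}^*\tilde P_{(a,c_a)}
$$

is a sum of independent terms, and its mean is $\tilde P^*\tilde P$. Therefore

$$
\mathbb E\Delta^2\le b\sum_\ell\|\tilde P_\ell\|^4\le b\lambda^2\|\tilde P\|_{\mathrm F}^2\le\tau^2 .
$$

We always have $\|S\tilde P\|^2\le\|\tilde P\|^2+\Delta\le1+\Delta$. This gives $\|M_j\|\le1$ and $\|M_j-S\tilde P\|\le\Delta$. As $\|S\gamma\|=1$ and $\|G\|\le1$,

$$
\mathbb E\big|(S\gamma)^*M_jG-(S\gamma)^*S\tilde PG\big|\le\mathbb E\Delta\le\tau. \tag{15}
$$

The matrix $M_j$ does not depend on the prefix. Hence $G_j=M_jG$ and $\mathbb E_x[u_ju_j^*]\preceq M_jM_j^*\preceq I$. Since $S\gamma=\gamma_j$, adding (13), (14) and (15) finishes the proof. ∎

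### A.5 Proof of Theorem 2.1

We argue by induction on $k$. Suppose $\|f\|_{(k)}\ge1/L$.

If $k=0$ or $d=0$, one of the four constants has advantage at least $1/(\sqrt2L)\ge L^{-51}$. A run finds it with probability at least $1/4$, and Lemma A.1 gives $(\mathrm W_k)$. Now let $k,d\ge1$.

**Correlation after the sweep.** Choose $\varphi\in\mathcal P_k$ with $|\kappa_0|\ge3/(4L)$. By Proposition 1.1, step $j$ satisfies

$$
|\kappa_j-\kappa_{j-1}|\le\underbrace{\mathbb E_z|\gamma^*G-\gamma^*PG|}_{E_{1,j}}+\underbrace{\mathbb E_z|\gamma_j^*G_j-\gamma^*PG|}_{E_{2,j}} .
$$

By Proposition 1.2 and a union bound, with probability at least $3/4$ we have $E_{1,j}\le\sqrt{2\tau}$ for all $j$. By Proposition 1.3 and Markov's inequality, with probability at least $3/4$ we have $\sum_jE_{2,j}\le12d\tau$. With probability at least $1/2$, both hold, and then

$$
|\kappa_d-\kappa_0|\le d\sqrt{2\tau}+12d\tau\le\sqrt2\,L^{-2}+12L^{-5}\le\frac1{4L}.
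$$

At $j=d$ the suffix is empty and $\gamma_d$ is a unit vector. On this event, $\|\mathbb E[fu_d]\|\ge|\kappa_d|\ge1/(2L)$.

**The output.** Some coordinate $u$ of $u_d$ then satisfies $|\mathbb E[fu]|\ge1/(2L\sqrt N)=L^{-25}/2$. By (3), $\mathbb E|u|^2\le1$. Put $\Lambda=4L^{25}$ and $\tilde u=\Lambda u/\max\{\Lambda,|u|\}$. Then

$$
\mathbb E|u-\tilde u|\le\mathbb E|u|^2/\Lambda\le L^{-25}/4,
$$

so $|\mathbb E[f\tilde u]|/\Lambda\ge L^{-50}/16$. For one choice of $\zeta$, the function (10) has advantage at least $L^{-50}/(16\sqrt2)\ge L^{-51}$.

A run thus has advantage at least $L^{-51}$ with probability at least $1/(8N)$. Lemma A.1 gives $(\mathrm W_k)$.

**Circuit size.** Let $T_k(L)$ bound the cost of one run, including writing its output, and put $T=T_{k-1}(L^{56})$.

To evaluate $M_j(z)$, replay the at most $K$ updates (8) at the single point $z$, and then apply (9). Each update evaluates one circuit returned by $\mathrm{Sweep}_{k-1}$ and performs $n^{O(1)}$ further operations. Those circuits make no queries, so they contain no copy of $u_{j-1}$. Hence $M_j$ has size $L^{O(1)}T$. For $y\in\mathsf X$,

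$$
u_j(y)=\sqrt b\;M_j(y_{j+1},\dots,y_d)\,\big(u_{j-1}(y)\otimes e_{y_j}\big).
$$

This evaluates $u_{j-1}$ once. The sizes therefore add over $j$, and $u_d$ has size $L^{O(1)}T$.

**Running time.** A run makes at most $dKn^2=L^{O(1)}$ recursive calls and estimates. With amplification, each costs $L^{O(1)}T$ operations and queries to (7). Simulating one such query costs $L^{O(1)}T$. For an absolute constant $c$, we get

$$
T_k(L)\le L^{c}\,T_{k-1}(L^{56})^2,\qquad T_0(L)\le L^c .
$$

Thus $T_k(L)\le L^{t_k}$ with $t_0=c$ and $t_k=c+112\,t_{k-1}$, so $t_k=O(112^k)$. The final amplification multiplies the time by $L^{O(1)}\log^2(2/\delta)$. ∎

## Appendix B. From phases to threshold functions

### B.1 Expansion in phases

**Lemma B.1.** *Let $d,k,s\ge1$, let $q_1,\dots,q_s:[b]^d\to\mathbb R$ have degree at most $k$, and let $\Phi:\{\pm1\}^s\to\{\pm1\}$. Then*

$$
\Phi(\operatorname{sign}q_1,\dots,\operatorname{sign}q_s)=\sum_t\beta_t\varphi_t,\qquad\varphi_t\in\mathcal P_k,\qquad\sum_t|\beta_t|\le(2db)^{C_0ks},
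$$

*where the sum is finite and $C_0$ is an absolute constant.*

**Proof.** A function $q$ of degree at most $k$ is a linear form in the indicators of partial assignments to at most $k$ coordinates. There are $m\le(1+db)^k$ such indicators. Every linear threshold function on $\{0,1\}^m$ has a representation with integer weights and threshold of magnitude $2^{O(m\log m)}$ (Muroga et al., 1961). Hence $\operatorname{sign}q=\operatorname{sign}q'$, where $q'$ is integer valued, has degree at most $k$, and satisfies $|q'|\le W$ for an integer $W=2^{O(m\log m)}$.

Expand the indicator of $\{0,\dots,W\}$ in the characters of $\mathbb Z/(2W+1)\mathbb Z$. Summing a geometric series shows that the coefficient at frequency $t$, for $1\le|t|\le W$, has modulus at most

$$
\frac1{(2W+1)\,|\sin(\pi t/(2W+1))|}\le\frac1{2|t|}.
$$

The moduli of all the coefficients sum to at most $2+\log W$. Each function $\exp(2\pi\mathrm itq'/(2W+1))$ lies in $\mathcal P_k$. Thus $\operatorname{sign}q$ is a combination of phases of total weight $w_0=O(m\log m)$.

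The multilinear expansion of $\Phi$ has coefficients of modulus at most one, and $\mathcal P_k$ is closed under products. The total weight for $\Phi$ is therefore at most $(1+w_0)^s\le(2db)^{C_0ks}$. ∎

### B.2 Proof of Proposition 2.4

Set

$$
b=\lceil8dks/\theta\rceil,\qquad L=\big\lceil\max\{24,\ b,\ 2(2db)^{C_0ks}/\theta\}\big\rceil,\qquad\xi=L^{-52}/(4d).
$$

Then $L\ge d$ and $L\le(2dks/\theta)^{O(ks)}$.

**Cells.** To break ties, attach to each $X_j$ an independent uniform variable $U_j\in[0,1]$, and order the pairs $(X_j,U_j)$ lexicographically. Their law has no atoms. For each $j$, split the ordered set into $b$ intervals, called cells, at the empirical quantiles of $O(b^2\xi^{-2}\log(4d))$ samples.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1/2$ every cell of every coordinate has mass in $[(1-\xi)/b,(1+\xi)/b]$. Assume this holds, and let $C(X,U)\in[b]^d$ be the vector of cell indices.

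Reweight each cell to have mass exactly $1/b$, keeping the conditional law inside it. Write $\tilde{\mathbb E}$ for expectation under the resulting product law, with $Y\sim\mathsf K(X,\cdot)$. The total variation distance to the original law is at most $d\xi/2$. Expectations of $[-1,1]$-valued variables therefore change by at most $d\xi=L^{-52}/4\le\theta/4$.

Under the new law, $C$ is uniform on $[b]^d$. Put $f(c)=\tilde{\mathbb E}[Y\mid C=c]$. An oracle for $f$ draws each coordinate from its prescribed cell by rejection sampling, and queries the resulting point. It uses at most $2bd$ samples in expectation.

**The target survives discretization.** Let $g\in\mathcal S_{k,s}$ satisfy $|\mathbb E[Yg(X)]|\ge\theta$. For the analysis, draw one representative from the conditional law of each cell, all independently. Let $t_j(c)$ be the real component of the representative of cell $c$ in coordinate $j$. Define

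$$
g_t(c_1,\dots,c_d)=g\big(t_1(c_1),\dots,t_d(c_d)\big).
$$

This function has the form required by Lemma B.1.

The sign of a univariate polynomial of degree at most $k$ switches at most $k$ times. Indeed, if it alternates $m$ times between nonnegative and negative values, adding a small positive constant produces a nonzero polynomial with at least $m$ roots. So when all coordinates but the $j$-th are fixed, $g$ is nonconstant on at most $ks$ cells.

Replace $X_j$ by $t_j(C_j)$, one coordinate at a time. The two values come from the same cell, which is uniform and independent of the other coordinates. Each replacement changes $g$ with probability at most $ks/b$. Hence some choice of representatives satisfies

$$
\tilde{\mathbb E}|g(X)-g_t(C)|\le2dks/b\le\theta/4 .
$$

For this choice, $|\mathbb E[fg_t]|\ge\theta/2$. Lemma B.1 now gives $\|f\|_{(k)}\ge1/L$.

**The hypothesis.** Run $\mathrm{Sweep}_k(L,1/4)$ on $f$. Abort and output $0$ if rejection sampling uses more than $8bd$ times the maximal number of queries. By Markov's inequality this happens with probability at most $1/4$. Including the choice of cells, with probability at least $1/4$ we obtain a circuit $h_0$ with $\tilde{\mathbb E}[Y\operatorname{Re}h_0(C)]\ge L^{-52}$. Under the original law,

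$$
\mathbb E\big[Y\operatorname{Re}h_0(C(X,U))\big]\ge L^{-52}/2 .
$$

Draw $U$ once and output $h(x)=\operatorname{Re}h_0(C(x,U))$. Its advantage never exceeds one, so it is at least $L^{-52}/4$ with probability at least $L^{-52}/4$ over $U$. Lemma A.1 gives the claim with $\alpha=L^{-52}/8$. The running time follows from Theorem 2.1 and the bound on $L$. ∎

### B.3 Proof of Theorem 2.5

Let $\eta=\varepsilon$ if $r=1$, and $\eta=2$ if $r=2$. We use the Huber loss

$$
\psi(t)=\begin{cases}t^2/(2\eta),&|t|\le\eta,\\ |t|-\eta/2,&|t|>\eta,\end{cases}
\qquad\qquad\mathcal L(H)=\mathbb E\,\psi(Y-H(X)).
$$

The function $\psi$ is convex, $|\psi'|\le1$, and $\psi'$ is $1/\eta$-Lipschitz. Set $\theta=\varepsilon/(8B)$ and take $\alpha$ from Proposition 2.4.

**Iteration.** Start from $H=0$. Given $H$, the residual label $Y_H=\psi'(Y-H(X))$ satisfies Assumption 2.3. Apply Proposition 2.4 to it, obtaining $h$. Estimate $\mathbb E[Y_H\,h'(X)]$ to within $\alpha/4$ for both $h'=h$ and $h'=-H$.

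Stop if both estimates are below $3\alpha/4$. Otherwise take an $h'$ whose estimate is at least $3\alpha/4$, and replace $H$ by $H+(\alpha\eta/2)h'$ clipped to $[-1,1]$.

Allow $\lceil8/(\alpha^2\eta)\rceil+1$ rounds, and divide the failure probability $\delta$ equally among all calls and estimates. Assume that none fails.

**Termination.** At an update, $\mathbb E[Y_Hh']\ge\alpha/2$. Clipping cannot increase $|Y-H|$. By the smoothness of $\psi$, the loss decreases by at least

$$
\frac{\alpha\eta}2\cdot\frac\alpha2-\frac1{2\eta}\Big(\frac{\alpha\eta}2\Big)^2=\frac{\alpha^2\eta}8 .
$$

Since $0\le\mathcal L$ and $\mathcal L(0)\le1$, the stopping rule is reached within the allowed rounds. Each round adds at most one weak hypothesis and a constant number of gates to $H$. This gives the stated running time.

**Optimality.** At the stop, $\mathbb E[Y_Hh]<\alpha$. By Proposition 2.4, $|\mathbb E[Y_Hg]|<\theta$ for all $g\in\mathcal S_{k,s}$, and so

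$$
|\mathbb E[Y_Hg]|\le\theta B\qquad\text{for all }g\in\mathcal N_{k,s}(B). \tag{16}
$$

We also have $-\mathbb E[Y_HH]<\alpha\le\theta$. For $g\in\mathcal N_{k,s}(B)$, convexity gives

$$
\mathcal L(H)-\mathcal L(g)\le\mathbb E[Y_H(g-H)]\le\theta B+\theta\le\varepsilon/4 .
$$

For $r=1$, the bound (11) follows from $|t|-\varepsilon/2\le\psi(t)\le|t|$. For $r=2$, it follows from $\psi(t)\le t^2/4$, with equality on $[-2,2]$. In that case $Y_H=(Y-H)/2$, so (16) gives (12). ∎

### B.4 Proofs of the corollaries

**Proof of Corollary 2.6.** Apply Theorem 2.5 with $r=1$, $B=1$ and failure probability $\delta/2$. For $g\in\mathcal S_{k,s}$ we have $\mathbb E|Y-g|=2\,\mathbb P(g\ne Y)$. For $t$ uniform on $[-1,1]$, the classifier $\operatorname{sign}(H-t)$ has average error

$$
\tfrac12\,\mathbb E|Y-H|\le\inf_{g\in\mathcal S_{k,s}}\mathbb P(g\ne Y)+\varepsilon/2 .
$$

Thresholds of the fixed function $H$ have VC dimension at most one. Empirical risk minimization on $O(\varepsilon^{-2}\log(2/\delta))$ fresh examples finds one within $\varepsilon/2$ of the best, with probability at least $1-\delta/2$. ∎

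**Proof of Corollary 2.7.** Apply Theorem 2.5 with $r=2$. Since $|H|\le1$ and $Y=\operatorname{sign}g$, we have pointwise

$$
(Y-H)\,g=|Y-H|\,|g|\ge|Y-H|\ge\mathbf 1\{\operatorname{sign}H\ne Y\}.
$$

By (12), $\operatorname{sign}H$ has error at most $\varepsilon$.

The class $\mathcal S_{k,1}$ contains the constants $\pm1$. For PTFs $g_1,\dots,g_t$, take $g=2\sum_ig_i+1$ for the majority, $g=\sum_ig_i-(t-1)$ for the intersection, and $g=\sum_ig_i+(t-1)$ for the union. Each of these takes only odd integer values, so $|g|\ge1$. ∎

**Proof of Corollary 2.8.** For monotone $\sigma:\mathbb R\to[-1,1]$,

$$
\sigma(p(x))=\frac12\int_{-1}^1\operatorname{sign}\big(\sigma(p(x))-y\big)\,\mathrm dy,
$$

and the Riemann sums converge uniformly in $x$. Each set $\{\sigma\ge y\}$ is empty, the whole line, or an open or closed half-line. Each integrand therefore belongs to $\mathcal S_{k,1}$. The network is a uniform limit of members of $\mathcal N_{k,1}(B)$, and (11) passes to the limit. ∎
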